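# Optimal Additive Error for k-Means and k-Median with Distance-Based Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the additive error of constant-approximate Euclidean clustering with distance-based privacy. Epasto, Mirrokni, Narayanan and Zhong obtained an error superlinear in $k$ and asked whether linear dependence is possible. We give a polynomial-time algorithm with additive error $O(kR^p)$, where $p=1$ for $k$-median and $p=2$ for $k$-means. For $k$-means, $R=\frac{\rho}{\varepsilon}\sqrt{d\min\{d,\ln(n/\delta)\}}$. For $k$-median, $R$ has a further term of order $\frac{\rho}{\varepsilon}\log\log\frac1\varepsilon$. The bound hides no logarithms, is independent of the radius of the space, and covers pure privacy. In the usual parameter range we prove a matching lower bound, including the doubly logarithmic term.

## 1 Introduction

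Given a dataset $X\subset\mathbb R^d$, the $k$-median and $k$-means problems ask for $k$ centers $C$ minimizing $\sum_{x\in X}\mathrm{dist}(x,C)^p$, with $p=1$ and $p=2$ respectively. When the points describe people, the centers can reveal personal information. Differential privacy (DP) [8] prevents this, but if the data lie in a ball of radius $\Lambda$, it forces an additive error proportional to $\Lambda^p$.

For data such as locations, it may suffice to conceal each point up to a distance $\rho\ll\Lambda$. Epasto, Mirrokni, Narayanan and Zhong [10] studied clustering under this requirement, called $(\varepsilon,\delta,\rho)$-dist-DP. Their main theorem gives an $O(1)$-approximation, and its proof yields additive error
$$k^{2.5}\cdot\mathrm{poly}\left(d,\log n,\tfrac1\varepsilon,\log\tfrac1\delta,\log\tfrac\Lambda\rho\right)\cdot\rho^p .$$
They proved a lower bound of $\Omega(k\rho^p)$ and asked whether the exponent of $k$ can be lowered to $1$.

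Their algorithm calls a standard DP clustering algorithm in each of about $k$ regions. Substituting a subroutine with the near-optimal error $\tilde O(k\sqrt d/\varepsilon)$ [20] into their analysis gives $\tilde O(k^2d^{4.5}/\varepsilon^3)\cdot\rho^2$ for $k$-means. We know of no better bound in this model. This paper asks for the true additive error as a function of all the parameters.

### 1.1 Our Results

Throughout, $n\ge2$, $1\le k\le n$ and $p\in\{1,2\}$. Define
$$L=\min\{d,\ln(n/\delta)\},\qquad \kappa=\begin{cases}\ln\ln\left(16\min\{n,1/\varepsilon\}\right)&p=1,\\0&p=2,\end{cases}\qquad R=\frac\rho\varepsilon\left(\sqrt{dL}+\kappa\right),$$
where $L=d$ if $\delta=0$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1.1.** *Let $\varepsilon\in(0,1]$, $\delta\in[0,1]$ and $\rho\in(0,\Lambda]$. There is a polynomial-time $(\varepsilon,\delta,\rho)$-dist-DP algorithm that, given $n$ points $X$ in $B(0,\Lambda)\subset\mathbb R^d$, outputs $k$ centers $C$ such that, with probability at least $0.99$,*
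$$\mathrm{cost}(X;C)\le O(1)\cdot\mathrm{OPT}_k(X)+O(kR^p).$$

**Theorem 1.2.** *Let $\varepsilon\le1/10$, $0\le\delta\le\min\{\varepsilon^2,1/n\}$, $k\ge2$ and $n\ge k/\varepsilon$, and let $\Lambda$ be at least a sufficiently large constant times $kR$. For every $(\varepsilon,\delta,\rho)$-dist-DP algorithm, there are $n$ points $X$ in $B(0,\Lambda)$ with $\mathrm{OPT}_k(X)=0$ on which the algorithm has cost $\Omega(kR^p)$ with probability at least $1/8$.*

In this range, the additive error of Theorem 1.1 therefore cannot be improved by allowing a larger approximation ratio or unlimited time. The optimal errors are:

| | $k$-means | $k$-median |
|---|---|---|
| $d\le\ln(n/\delta)$, or $\delta=0$ | $\Theta\big(kd^2\rho^2/\varepsilon^2\big)$ | $\Theta\big(\frac{k\rho}\varepsilon(d+\log\log\frac1\varepsilon)\big)$ |
| $d>\ln(n/\delta)$ | $\Theta\big(kd\log\frac1\delta\cdot\rho^2/\varepsilon^2\big)$ | $\Theta\big(\frac{k\rho}\varepsilon(\sqrt{d\log\frac1\delta}+\log\log\frac1\varepsilon)\big)$ |

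For example, planar $k$-means has error $\Theta(k\rho^2/\varepsilon^2)$ under pure privacy, however large $n$ and $\Lambda$ are. The algorithm of [10] requires $\delta>0$.

**Running time and success probability.** The running time is polynomial in $n$, $d$, $\log(\Lambda/\rho)$ and $\log(1/\varepsilon)$. We assume real arithmetic and exact samples from standard distributions. For failure probability $\beta$, run $q=\lceil\ln(2/\beta)\rceil$ copies with parameters $(\varepsilon/2q,\delta/q)$. Then choose one by the exponential mechanism on $\mathrm{cost}(X;\cdot)^{1/p}$, which has sensitivity $\rho$. This multiplies $R$ by $O(q\log 2q)$.

### 1.2 Other Related Work

**Distance-based Privacy:** Dist-DP belongs to the family of metric privacy notions [6], which includes geo-indistinguishability [2]. The closest work to ours is [10].

**k-Clustering:** Under standard DP in the unit ball, a constant ratio is achievable with additive error $\tilde O(k\sqrt d/\varepsilon)$ [20], recently also for dynamic data [1]. See [21] for lower bounds. Clustering a random projection by means of nets is the approach of [12, 20]. Scoring balls by mass and radius, packing them greedily, and descending to smaller balls are ideas of Mettu and Plaxton [19], used for private clustering in [7].

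**Techniques:** Our selection routine adapts to moving points the method of Ghazi et al. [11], who combine one-sided privacy with subsampling, building on [13]. Kirszbraun's theorem was used in non-private dimension reduction for clustering in [17]. The exponential mechanism [18] was analyzed for convex losses in [5]. Mixing an approximate sampler with the uniform distribution to retain pure privacy is a known device; see [4]. Our lower bounds use packing and group privacy, in the spirit of [14, 22].

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 2.1** ([10]). Two datasets $X,X'$ of $n$ points are *$\rho$-adjacent* if one results from the other by moving one point a distance at most $\rho$. An algorithm $\mathcal A$ is *$(\varepsilon,\delta,\rho)$-dist-DP* if, for all such pairs and all events $S$,
$$\mathbb P(\mathcal A(X)\in S)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in S)+\delta.$$

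Post-processing preserves dist-DP, and both $\varepsilon$ and $\delta$ add under adaptive composition. The other standard tools we use are stated in Appendix A.

### 2.2 k-Means and k-Median Clustering

We write $B(c,r)$ for a closed Euclidean ball and $v_+=\max\{v,0\}$. We set $\mathrm{cost}(X;C)=\sum_{x\in X}\mathrm{dist}(x,C)^p$, and $\mathrm{OPT}_k(X)$ is its minimum over sets of $k$ centers. Replacing each optimal center by its nearest data point gives at most $k$ data points with cost at most $2^p\,\mathrm{OPT}_k(X)$. An algorithm that aborts, or finds fewer than $k$ centers, pads its output with fixed points.

## 3 Technical Overview and Roadmap

To reach error $O(kR^p)$, we can misplace only $O(1)$ points per cluster at distance $R$. A standard DP subroutine loses about $\sqrt d/\varepsilon$ points per cluster at the scale of its domain. We therefore use the metric guarantee at every scale.

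**Selection (Section 4).** We pick disjoint balls that contain many points. Each point is first given a random offset, which makes it appear farther from every ball. If a point moves by $\rho$ and its offset grows by $\rho$, no ball's score increases. Hence the privacy loss does not grow with the number of rejected balls. Among the accepted balls, a point affects only one.

**Low dimension (Section 5).** We run the selection with geometrically decreasing thresholds, searching only near the balls accepted in the previous phase. Early phases have large thresholds and need little privacy budget, so the budgets form a geometric series. We charge the routine's mistakes in expectation, because a union bound would introduce logarithms. The $k$ centers are then obtained by post-processing.

**Lifting (Section 6).** In high dimension we project to $O(\log n)$ coordinates. The usual way back is to average each cluster, but a tiny movement can change a point's cluster. Instead, we ask for new centers that are not much farther from any data point than the projected centers are. The total violation of this requirement is jointly convex in the $k$ centers and has low sensitivity. By Kirszbraun's theorem its minimum is zero, so the exponential mechanism finds a good solution efficiently. We double the dimension repeatedly, which makes the errors sum geometrically. Once the dimension reaches $\Theta(\log(n/\delta))$, one Gaussian step finishes the lift.

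The proofs for these sections are in Appendices B, C and D. Appendix E proves Theorem 1.2.

## 4 Selecting Heavy Balls

The routine SELECT receives private points $y_1,\dots,y_n\in\mathbb R^t$, a finite public list of balls $(c,r)$, and parameters $s,\rho>0$ and $0<\eta\le1/100$. Put $\gamma=1/400$ and
$$N(c,r)=|\{i:\|y_i-c\|\le r\}|,\qquad m(r)=\max\{1,(s/r)^p\},$$
$$\mu(r)=\eta(1+r/\rho),\qquad H(r)=m(r)\mu(r).$$
A ball $(c,r)$ is *heavy* if $N(c,2r)\ge m(r)$, and *light* if $N(c,4r)<\gamma m(r)$.

**Algorithm Description:**

1. Draw independent integers $g_i\ge0$ with $\mathbb P(g_i=g)=\pi(g):=(1-e^{-\eta})e^{-\eta g}$.
2. Let $\phi(v)=1+\eta v/\rho$ for $v\ge0$, and $\phi(v)=0$ for $v<0$. The score of $(c,r)$ is
$$A(c,r)=\sum_i\phi\big(4r-\|y_i-c\|-\rho g_i\big).$$
3. Given the scores, each ball *fires* independently with probability $\min\{1,e^{A(c,r)-H(r)/16}\}$.
4. Scan the list in a fixed order of nondecreasing radius. Accept $(c,r)$ if it fires and $B(c,6r)$ is disjoint from $B(c',6r')$ for every previously accepted $(c',r')$. Release only the accepted balls.

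The scan has the following covering property.

> **(Cover)** If a listed ball $(c,r)$ fires, then some accepted $(c',r')$ has $r'\le r$ and $\|c-c'\|\le12r$.

## 5 Clustering in Low Dimension

Let the data $Y$ lie in $B(0,\Lambda)\subset\mathbb R^t$. For a large constant $K_0$, set
$$T=K_0(t+\kappa),\qquad s_j=2^j\cdot\frac{100T\rho}{\varepsilon},\qquad\theta_j=s_j^p,\qquad\eta_j=2^{-j/2}\frac{\varepsilon}{100}.$$
Let $J$ be the least integer with $2^J\ge n$ and $s_J\ge2n\Lambda$. The *radii of phase $j$* are $2^{-\ell}s_j$ for $0\le\ell\le\lceil\log_2n\rceil$. All radii of phase $J$ are at least $\Lambda$. Let $\mathcal L_r=(r/\sqrt t)\mathbb Z^t$, so that every point of $\mathbb R^t$ is within $r/2$ of $\mathcal L_r$.

**Algorithm Description:**

1. **Phases.** Let $S_{J+1}$ consist of one dummy ball centered at the origin. For $j=J,\dots,0$, list all $(c,r)$ such that $r$ is a radius of phase $j$, $c\in\mathcal L_r$, and $c$ is within $27r$ of a center in $S_{j+1}$. Let $S_j$ be the output of SELECT on this list with parameters $s_j,\rho,\eta_j$. Abort if $|S_j|>10^5n$. Label each accepted ball with its phase.

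2. **Packing.** Call $B(c,30r)$ the *region* of $(c,r)$. Start with $\mathcal P=\emptyset$ and process the balls of $S_J,\dots,S_0$ in this order. Skip a ball if its region meets that of a member of $\mathcal P$ with equal or smaller radius. Otherwise insert it, and delete the old members whose regions meet its region. If this would make $|\mathcal P|=k+1$, leave $\mathcal P$ unchanged and stop the packing.

3. **Descent.** For each $P\in\mathcal P$, start at $(c_0,r_0)=P$. Given $(c_i,r_i)$, consider the balls in $S_0,\dots,S_J$ with radius at most $r_i/2$ and center within $12r_i$ of $c_i$. Let $(c_{i+1},r_{i+1})$ be one of these with the largest phase. If there is none, output $c_i$.

Only the first step reads the data.

## 6 From Low to High Dimension

### 6.1 One lifting step

The routine LIFT receives private pairs $(y_i,y_i^+)\in\mathbb R^t\times\mathbb R^{t^+}$ with $t\le t^+$, and public centers $c_1,\dots,c_k\in\mathbb R^t$. Its parameters are $a\in[1,2]$, $\varepsilon$, $\rho$, and a public bound $\Lambda'$ on the norms of all these points. Put $\Delta=16t^+\rho/\varepsilon$.

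**Algorithm Description:**

1. Release $\tilde y_i$ and $\tilde y_i^+$ by adding to each point independent noise with density proportional to $e^{-\varepsilon\|v\|/(4\rho)}$. Abort if a released point has norm above $\Lambda'+\Delta$.
2. Define
$$h_j(w)=\max_i\big(\|w-\tilde y_i^+\|-a\|c_j-\tilde y_i\|\big),\qquad\mathcal K_j=\{w:h_j(w)\le5\Delta\}.$$
Minimize the convex function $h_j$ to accuracy $\Delta$, obtaining $w_j$. Abort if $h_j(w_j)>4\Delta$.
3. For $C^+=(c_1^+,\dots,c_k^+)$, define
$$e_i(C^+)=\max_j\big(\|c_j^+-y_i^+\|-a\|c_j-y_i\|\big)_+,\qquad F(C^+)=\sum_ie_i(C^+).$$
Sample $C^+\in\mathcal K_1\times\dots\times\mathcal K_k$ with density proportional to $e^{-\varepsilon F/(24\rho)}$, using the implementation in Appendix D.1.

### 6.2 The main algorithm

Let $t_0=\lceil K_1\ln n\rceil$ for a large constant $K_1$. If $d\le t_0$, run the algorithm of Section 5. Otherwise set
$$D=\min\{d,\lceil K_1\ln(n/\delta)\rceil\},\qquad t_{u+1}=\min\{2t_u,D\},$$
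and let $U$ be the first index with $t_U=D$. Draw one uniformly random orthogonal matrix, and let $\Pi_t$ be its first $t$ rows multiplied by $\sqrt{d/t}$. Define
$$\rho_u=2\rho\sqrt{\frac D{t_u}},\qquad\varepsilon_u=\frac\varepsilon{30}\Big(\frac{t_u}D\Big)^{1/4},\qquad\alpha_u=\frac14\Big(\frac{t_0}{t_u}\Big)^{1/4},\qquad a_u=\frac{1+\alpha_{u+1}}{1-\alpha_u}.$$

**Algorithm Description:**

1. Run the algorithm of Section 5 on $\Pi_{t_0}X$ with parameters $\varepsilon/4$, $\rho_0$ and radius $\sqrt d\Lambda$.
2. For $u=0,\dots,U-1$, update the centers by LIFT on the pairs $(\Pi_{t_u}x_i,\Pi_{t_{u+1}}x_i)$, with parameters $a_u,\varepsilon_u,\rho_u$. Call the result $c_1,\dots,c_k\in\mathbb R^D$. If $D=d$, return the points $\Pi_d^{-1}c_j$.
3. Otherwise put $y_i=\Pi_Dx_i$, $\sigma=K_2\rho\sqrt D/\varepsilon$ and $s=3\sigma\sqrt d$, for a large constant $K_2$. Run SELECT with parameters $s,2\rho,\varepsilon/100$ on the balls $(c_j,2^\ell s)$. Here $\ell$ runs from $-\lceil\log_2n\rceil$ to the first $\ell\ge0$ with $2^\ell s\ge\sqrt d\Lambda+\max_j\|c_j\|$.
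4. For each accepted $(c,r)$, set
$$w_i=\min\{1,(5-\|y_i-c\|/r)_+\},\qquad\bar x=\frac{\sum_iw_ix_i}{\sum_iw_i},$$
with $\bar x=0$ if all weights vanish. Output $\bar x+\frac\sigma{m(r)}\mathcal N(0,I_d)$.

Concentric balls cannot both be accepted, so Step 4 outputs at most $k$ centers.

## 7 Limitations and Open Problems

Our constants are large and we report no experiments. The running time is polynomial, whereas [10] also gives near-linear-time and parallel implementations. It remains open whether the optimal error is compatible with such implementations, or with the best non-private approximation ratios. Our optimality claim is limited to the range of Theorem 1.2. In particular, smaller error is possible when $\Lambda$ is close to $\rho$.

## A Additional Preliminaries

**Group privacy.** Suppose $X'$ is reached from $X$ in $g$ steps between $\rho$-adjacent datasets. Iterating Definition 2.1 gives
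$$\mathbb P(\mathcal A(X)\in S)\le e^{g\varepsilon}\big(\mathbb P(\mathcal A(X')\in S)+\delta/\varepsilon\big).\tag{1}$$

**Gaussian mechanism** [9, Theorem 3.22]. Let $\varepsilon,\delta\in(0,1)$ and $\sigma>\|v-v'\|\sqrt{2\ln(1.25/\delta)}/\varepsilon$. Then $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ satisfy the $(\varepsilon,\delta)$ privacy inequality.

**Exponential mechanism** [18]. If $|F-F'|\le b$ on a common domain, then the densities proportional to $e^{-\lambda F}$ and $e^{-\lambda F'}$ are within a factor $e^{2\lambda b}$ of each other.

**Lemma A.1** ([3, Lemma 5.3.2]). *There is a constant $c_*>0$ such that, for every fixed $v$ and every $\alpha>0$,*
$$\mathbb P\big(\big|\|\Pi_tv\|-\|v\|\big|>\alpha\|v\|\big)\le2e^{-c_*\alpha^2t}.$$

**Theorem A.2** ([15]). *An $a$-Lipschitz map from a subset of $\mathbb R^t$ to $\mathbb R^{t^+}$ extends to an $a$-Lipschitz map on all of $\mathbb R^t$.*

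**Theorem A.3** (Log-concave sampling [16]). *Let $\mathcal K$ be a convex body given by a membership oracle and by balls $B(w,r)\subseteq\mathcal K\subseteq B(w,r')$. Let $G$ be convex, $M$-Lipschitz, and given by an evaluation oracle. One can sample within total variation distance $\xi$ of the density proportional to $e^{-G}$ on $\mathcal K$, in time polynomial in the dimension, $\log(r'/r)$, $\log(2+Mr')$ and $\log(1/\xi)$.*

## B Selecting Heavy Balls

**Lemma B.1.** *SELECT is $(15\eta,0,\rho)$-dist-DP. A fixed heavy ball of radius $r$ fails to fire with probability at most $e^{-H(r)/16}$. A fixed light ball of radius $r$ fires with probability at most $e^{-H(r)/32}$.*

**Analysis of Privacy:** Let point $i$ move from $y$ to $y'$, and fix the offsets of all other points. Fix a possible output $S$. It determines which listed balls pass the disjointness test. The output equals $S$ exactly when, among those balls, the members of $S$ fire and the others do not.

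Given $g_i=g$, this has probability $V(g)W(g)$, where $V$ is the product of the firing probabilities and $W$ is the product of the non-firing probabilities. Define $V',W'$ likewise for $y'$. For every $c$,
$$\|y-c\|+\rho g\le\|y'-c\|+\rho(g+1)\le\|y-c\|+\rho(g+2).$$
Since $\phi$ is nondecreasing, $W$ is nondecreasing and
$$V'(g+1)W'(g+1)\ge V(g+2)W(g).\tag{2}$$

At most one $(c,r)\in S$ has $\|y-c\|\le4r$, so at most one factor of $V$ depends on $g$. We have $\phi(v)-\phi(v-u\rho)\le1+\eta u$ for all $v$ and all $u\ge0$. Also, $\phi(v)-\phi(v-2\rho)\le2\eta$ unless $v\in[0,2\rho)$. Hence:

* $V(g+u)\ge e^{-1-\eta u}V(g)$ for all integers $g,u\ge0$;
* $V(g+2)\ge e^{-2\eta}V(g)$ for all but at most two values of $g$.

Let $P=\sum_g\pi(g)V(g)W(g)$ be the probability of output $S$. By the first property, for every $g$,
$$P\ge\pi(g)V(g)W(g)\sum_{u\ge0}e^{-1-2\eta u}\ge\frac{\pi(g)V(g)W(g)}{2e\eta}.$$
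So the two exceptional values of $g$ contribute at most $4e\eta P$ to $P$. By (2) and the second property, the probability of $S$ under $y'$ is at least
$$\sum_g\pi(g+1)V(g+2)W(g)\ge e^{-3\eta}(1-4e\eta)P\ge e^{-15\eta}P,$$
where we used $\eta\le1/100$. Averaging over the other offsets, and exchanging the roles of $y$ and $y'$, proves privacy.

**Analysis of Accuracy:** Write $\mu=\mu(r)$ and $H=H(r)$. Let $A_i\ge0$ be the independent summands of the score $A$.

Suppose the ball is light. Points outside $B(c,4r)$ have $A_i=0$. The others have $A_i\le4\mu+\mathbf 1[\rho g_i\le4r]$, and $\mathbb P(\rho g_i\le4r)\le\eta(1+4r/\rho)\le4\mu$. Thus
$$\mathbb Ee^{A_i}\le e^{4\mu}\big(1+4(e-1)\mu\big)\le e^{11\mu}.$$
The ball fires with probability at most $\mathbb Ee^{A-H/16}\le e^{11\gamma H-H/16}\le e^{-H/32}$.

Suppose the ball is heavy, and let $y_i\in B(c,2r)$. We have $\mathbb P(\rho g_i>r)=e^{-\eta(\lfloor r/\rho\rfloor+1)}\le e^{-\mu/2}$. If $\rho g_i\le r$, then $A_i\ge1+\eta r/\rho\ge\max\{1,\mu\}$. Therefore
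$$\mathbb Ee^{-A_i}\le1-(1-e^{-\mu/2})(1-e^{-\max\{1,\mu\}})\le e^{-\mu/8}.$$
To check the last step for $\mu\le4$, note that the product is at least $(1-e^{-2})(1-e^{-1})\mu/4\ge\mu/8$. For $\mu\ge4$, the middle expression is at most $2e^{-\mu/2}\le e^{-\mu/8}$.

Failing to fire requires $A<H/16$. This has probability at most $e^{H/16}\,\mathbb Ee^{-A}\le e^{-H/16}$. ∎

## C Clustering in Low Dimension

**Theorem C.1.** *The algorithm of Section 5 is $(\varepsilon,0,\rho)$-dist-DP and runs in time $2^{O(t)}\mathrm{poly}(n,\log(2+\Lambda/\rho))$. With probability at least $0.999$, its output satisfies*
$$\mathrm{cost}(Y;C)=O\big(\mathrm{OPT}_k(Y)+k(\rho(t+\kappa)/\varepsilon)^p\big).$$

**Analysis of Privacy:** By Lemma B.1 and composition, the privacy loss is at most $15\sum_j\eta_j\le\varepsilon$.

**Runtime:** The lattice cubes around the points of $\mathcal L_r$ in a ball of radius $27r$ fit inside a ball of radius $28r$. That ball has volume at most $(28r\sqrt{2\pi e/t})^t$, and each cube has volume $(r/\sqrt t)^t$. So phase $j$ lists at most $2^{O(t)}|S_{j+1}|$ balls of each radius. They can be enumerated coordinate by coordinate, and the abort rule bounds $|S_{j+1}|$.

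**Analysis of Accuracy:** We analyze the algorithm without the abort rule, and bound the probability of aborting at the end. Fix a set $Z$ of at most $k$ data points with $Q:=\mathrm{cost}(Y;Z)\le2^p\mathrm{OPT}_k(Y)$. Put $T_j=\eta_js_j/\rho=2^{j/2}T$. In phase $j$, the radius $r=2^{-\ell}s_j$ has
$$m(r)=\theta_j/r^p=2^{p\ell},\qquad H(r)=2^{p\ell}\eta_j+2^{(p-1)\ell}T_j\ge T_j.\tag{3}$$

For $z\in Z$, let $\tau_j(z)$ be the smallest radius $r$ of phase $j$ with $N(z,r)\ge\theta_j/r^p$. It exists because $z$ is a data point, so $r=s_j$ qualifies. Using the same $\ell$ in phase $j+1$ shows that $\tau_{j+1}(z)\le2\tau_j(z)$.

Let $B_j(z)$ be the ball of radius $\tau_j(z)$ centered at a point of $\mathcal L_{\tau_j(z)}$ nearest to $z$. This ball is heavy in phase $j$ and does not depend on the algorithm's randomness. For the analysis, draw its firing coin even if it is not listed.

Let $f(z)\in\{0,\dots,J+1\}$ be least such that $B_j(z)$ fires in phase $j$ for all $f(z)\le j\le J$. Lemma B.1 gives $\mathbb P(f(z)=j+1)\le e^{-T_j/16}$. For large $K_0$, it follows that
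$$\mathbb E\,\theta_{f(z)}=O(\theta_0),\qquad\mathbb P(\exists z:f(z)=J+1)\le ne^{-T\sqrt n/16}\le10^{-4}.\tag{4}$$

**Lemma C.2.** *If $f(z)\le j\le J$, then $S_j$ contains a ball of radius at most $\tau_j(z)$ centered within $13\tau_j(z)$ of $z$.*

*Proof.* By (Cover), it suffices to show that $B_j(z)$ is listed. We use downward induction on $j$. For $j=J$, its center is within $\Lambda+\tau_J(z)/2\le27\tau_J(z)$ of the origin. For $j<J$, its center is within $\tau_j(z)/2+13\tau_{j+1}(z)\le27\tau_j(z)$ of a center in $S_{j+1}$. ∎

Call $(c,r)$ *anchored* if $\mathrm{dist}(c,Z)\le5r$. If a ball of phase $j$ is neither light nor anchored, then $B(c,4r)$ holds at least $\gamma\theta_j/r^p$ points, each farther than $r$ from $Z$. For such a ball,
$$\sum_{y_i\in B(c,4r)}\mathrm{dist}(y_i,Z)^p\ge\gamma\theta_j.\tag{5}$$
Let $b_j$ be the number of light balls in $S_j$.

**Lemma C.3.** *We have $\mathbb E\sum_j\theta_jb_j=O(Q+k\theta_0)$ and $\mathbb E\sum_jb_j\le n$.*

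*Proof.* We first sum $e^{-H(r)/32}$ over the radii of phase $j$, using (3). For $p=2$, the sum is at most $\sum_\ell e^{-2^\ell T_j/32}=O(e^{-T_j/32})$. For $p=1$, it is
$$e^{-T_j/32}\sum_{\ell=0}^{\lceil\log_2n\rceil}e^{-2^\ell\eta_j/32}=e^{-T_j/32}\cdot O\big(\min\{\log 2n,\log(1/\eta_j)\}\big)=O\big((j+1)e^{\kappa-T_j/32}\big).$$
Each phase uses fresh randomness. So for large $K_0$, Lemma B.1 gives
$$\mathbb E[b_j\mid S_{j+1}]\le2^{O(t)}(j+1)e^{\kappa-T_j/32}|S_{j+1}|\le8^{-j-1}|S_{j+1}|.$$

The balls $B(c,6r)$ for $(c,r)\in S_j$ are disjoint. Hence at most $k$ members of $S_j$ are anchored, and by (5) at most $Q/(\gamma\theta_j)$ are neither light nor anchored. Each non-light member also has a data point in $B(c,4r)$. Therefore
$$|S_j|\le M+b_j,\qquad M:=\min\{n,\;k+Q/(\gamma\theta_0)\}.$$
Induction from $|S_{J+1}|=1$ gives $\mathbb E|S_j|\le2M$ and $\mathbb Eb_j\le2M\cdot8^{-j-1}$. Both claims follow, since $\theta_j\le4^j\theta_0$. ∎

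The remaining lemma is deterministic.

**Lemma C.4.** *If $f(z)\le J$ for all $z\in Z$, then*
$$\mathrm{cost}(Y;C)=O\Big(Q+\sum_{z\in Z}\theta_{f(z)}+\sum_j\theta_jb_j\Big).$$

*Proof.* Assign each data point to a nearest $z\in Z$, and let $Q_z$ be the cost of the cluster of $z$. Say that $z$ is *served at level $j$* if $\mathrm{dist}(z,C)\le200\tau_j(z)$.

*Step 1: if $z$ is served at level $j$, its cluster pays $O(Q_z+\theta_j)$.* Write $\tau=\tau_j(z)$. A point $y$ with $\|y-z\|>\tau/2$ has $\mathrm{dist}(y,C)\le401\|y-z\|$. Every other point pays at most $(201\tau)^p$, and there are at most $\theta_j/(\tau/2)^p$ of them. This count follows from the minimality of $\tau$ if $\tau/2$ is a radius of phase $j$, and from $\theta_j/\tau^p\ge n$ otherwise.

*Step 2: if the packing finishes phase $j$ and $f(z)\le j$, then $z$ is served at level $j$.* Just after a ball of radius $r$ is processed, $\mathcal P$ has a member of radius at most $r$ whose center is within $60r$ of its center. All radii are powers of two times $s_0$. So a member of radius $r'$ is deleted only by a ball of radius at most $r'/2$, whose center is within $45r'$ of its center. Following these replacements, the final $\mathcal P$ has a member of radius at most $r$ whose center is within $60r+90r=150r$.

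From any ball $(c_i,r_i)$ onward, a descent moves at most $24r_i$. With Lemma C.2, we get $\mathrm{dist}(z,C)\le(13+150+24)\tau_j(z)$.

If the packing never stops early, Steps 1 and 2 with $j=f(z)$ prove the lemma. So suppose it stops in phase $j^*$. Then $|\mathcal P|=k$, and every member has phase at least $j^*$. All regions of phase $J$ contain the origin, so $|\mathcal P|\le1$ during that phase. Hence $j^*<J$.

*Step 3: charging.* For $P\in\mathcal P$, let $\Phi_P$ be the cost to $Z$ of the points in the region of $P$, plus $\theta_j$ for each light ball of each $S_j$ centered in that region. The regions are disjoint, so
$$\sum_P\Phi_P\le Q+\sum_j\theta_jb_j.$$
For every ball in the descent from $P$, the set $B(c_i,5r_i)$ lies in the region of $P$. By (5), every unanchored ball of phase $j$ in that descent, light or not, satisfies
$$\theta_j\le\Phi_P/\gamma.\tag{6}$$
We now match each $z\in Z$ to a distinct $P$ so that $z$ is served at a level $j$ with
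$$\theta_j\le\theta_{f(z)}+4\Phi_P/\gamma.\tag{7}$$
Together with Step 1, this proves the lemma.

Suppose the descent from $P$ contains an anchored ball. Let $(c_i,r_i)$ be the last one, and match $P$ to some $z\in Z\cap B(c_i,5r_i)$. Distinct $P$ receive distinct $z$, because their regions are disjoint. Let $j'$ be the phase of the next ball in the descent, or $-1$ if there is none. Put $j=\max\{f(z),j'+1\}$. The next ball, if any, is unanchored, so (6) gives (7).

If $j=J+1$, then Step 2 serves $z$ at level $J$, which also satisfies (7). Otherwise we claim that $\tau_j(z)>r_i/2$. If not, Lemma C.2 gives a ball of phase $j>j'$ with radius at most $r_i/2$ and center within $5r_i+6.5r_i$ of $c_i$. This contradicts the descent rule. Hence $\mathrm{dist}(z,C)\le29r_i\le58\tau_j(z)$, and $z$ is served at level $j$.

Finally, since $|Z|\le k=|\mathcal P|$, the remaining $z$ can be matched to distinct remaining $P$. Each such $P$ is unanchored, so $\theta_{j^*}\le\Phi_P/\gamma$ by (6). Step 2 serves $z$ at level $\max\{f(z),j^*+1\}$, which satisfies (7). ∎

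By (4) and Lemma C.3, the bound in Lemma C.4 has expectation $O(Q+k\theta_0)$. Apply Markov's inequality with failure probability $10^{-4}$. An abort requires $\sum_jb_j>(10^5-1)n$, which has probability below $10^{-4}$. Together with (4), this proves Theorem C.1. ∎

## D From Low to High Dimension

### D.1 One lifting step

**Lemma D.1.** *LIFT can be implemented in time $\mathrm{poly}(n,t^+,\log(2+\Lambda'/\rho),\log(2/\varepsilon))$ so that it is $(\varepsilon,0)$-private when both components of one pair move by at most $\rho$. Suppose that $\|y_i^+-y_l^+\|\le a\|y_i-y_l\|$ for all $i,l$. Then, with probability at least $1-(2n+3)e^{-t^+}$,*
$$\mathrm{cost}(Y^+;C^+)^{1/p}\le a\cdot\mathrm{cost}(Y;C)^{1/p}+9k^{1/p}\Delta.$$

We first assume exact sampling in Step 3, and then give the implementation.

**Analysis of Privacy:** Step 1 costs $\varepsilon/2$, and Step 2 is post-processing. Moving one pair changes $F$ by at most $(1+a)\rho\le3\rho$. So Step 3 costs $\varepsilon/4$.

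**Analysis of Accuracy:** Each noise norm equals $4\rho/\varepsilon$ times a Gamma variable $G$ of shape at most $t^+$. Since $\mathbb Ee^{G/2}\le2^{t^+}$, we have $\mathbb P(G>4t^+)\le e^{-t^+}$. So, except with probability $2ne^{-t^+}$, all noise norms are at most $\Delta$. Assume this holds.

By Theorem A.2, the map $y_i\mapsto y_i^+$ has an $a$-Lipschitz extension $\psi$. Let $C^*=(\psi(c_1),\dots,\psi(c_k))$. Then $F(C^*)=0$ and $h_j(\psi(c_j))\le3\Delta$ for all $j$. So the routine does not abort, and $C^*\in\mathcal K:=\prod_j\mathcal K_j$.

Put $\lambda=\varepsilon/(24\rho)$. The function $F$ is convex, so $F((w+C^*)/2)\le F(w)/2$. Since $\mathcal K$ is convex, a change of variables gives
$$\int_{\mathcal K}e^{-\lambda F(w)/2}\,dw\le\int_{\mathcal K}e^{-\lambda F((w+C^*)/2)}\,dw\le2^{kt^+}\int_{\mathcal K}e^{-\lambda F(w)}\,dw.$$
Thus $\mathbb Ee^{\lambda F(C^+)/2}\le2^{kt^+}$. Except with probability $e^{-kt^+}$, we get
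$$\sum_ie_i=F(C^+)\le4kt^+/\lambda=6k\Delta.$$
Membership in $\mathcal K$ gives $e_i\le5\Delta+(1+a)\Delta\le8\Delta$ for every $i$. Hence $(\sum_ie_i^p)^{1/p}\le8k^{1/p}\Delta$. By the definition of $e_i$,
$$\mathrm{dist}(y_i^+,C^+)\le a\cdot\mathrm{dist}(y_i,C)+e_i.$$
Minkowski's inequality now gives the claimed bound, with $8$ in place of $9$.

**Runtime:** Step 2 uses the ellipsoid method. Each $h_j$ is $1$-Lipschitz. So whenever the routine does not abort,
$$B(w_j,\Delta)\subseteq\mathcal K_j\subseteq B\big(0,O(\Lambda'+\Delta)\big),$$
and Theorem A.3 applies to $\mathcal K$.

Fix a public finite grid $\Gamma$ of $k$-tuples such that rounding any tuple in this range to $\Gamma$ moves each center by at most $\Delta/n$. We can take $\log|\Gamma|$ polynomial in the stated parameters. Put $\beta=e^{-t^+}$. With probability $\beta$, output a uniform element of $\Gamma$. Otherwise sample to total variation accuracy $\varepsilon\beta/(20|\Gamma|)$ and round.

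With an exact sampler, this procedure costs $\varepsilon/4$ and gives every output probability at least $\beta/|\Gamma|$. The approximate sampler therefore changes each output probability by a factor in $[1-\varepsilon/20,1+\varepsilon/20]$. This costs at most a further $\varepsilon/4$, for a total of $\varepsilon$. The modifications add at most $2\beta$ to the failure probability and at most $\Delta$ to $\mathrm{cost}^{1/p}$. ∎

### D.2 Proof of Theorem 1.1

If $d\le t_0$, then $d=O(\sqrt{dL})$ and $2^{O(d)}=\mathrm{poly}(n)$, so Theorem C.1 suffices. Assume $d>t_0$. Then $D\le d$ and $D=O(L)$.

We first record a fact about Step 3, which runs only when $D<d$. In that case $\delta>0$ and $D\ge K_1\ln(n/\delta)$. Since $m(r)\ge\max\{1,s/r\}$, for large $K_2$ we have
$$H(r)\ge\frac{\varepsilon\max\{s,r\}}{200\rho}\ge32D\max\{1,r/s\}.$$
Call Step 3 *correct* if every listed heavy ball fires and no listed light ball fires. By Lemma B.1, for large $K_1$ and conditionally on all earlier randomness,
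$$\mathbb P(\text{Step 3 is not correct})\le k(\lceil\log_2n\rceil+2)e^{-D}\le\min\{\delta/4,10^{-3}\}.\tag{8}$$

**Analysis of Privacy:** Fix adjacent datasets $X,X'$, in which $x$ is replaced by $x'$. Call the random matrix *good* if:

* $\|\Pi_{t_u}(x-x')\|\le\rho_u$ for all $0\le u\le U$; and
* $\Pi_D$ multiplies every distance within $X\cup X'$ by a factor in $[1/2,2]$.

If $D=d$, every matrix is good. Otherwise, apply Lemma A.1 with $\alpha=\sqrt{D/t_u}$ and with $\alpha=1/2$. The matrix is bad with probability at most
$$\big(2(U+1)+(n+1)^2\big)e^{-c_*D/4}\le\delta/4,$$
since $U\le D$ and $K_1$ is large.

Fix a good matrix. We have $\rho_{u+1}\le\rho_u$ and $\sum_{u<U}\varepsilon_u\le\frac{\varepsilon}{30(1-2^{-1/4})}\le\varepsilon/4$. So each of Steps 1, 2 and 3 has pure privacy loss at most $\varepsilon/4$ on this pair. This settles the case $D=d$, which includes $\delta=0$.

For Step 4, fix a good matrix and a transcript of Steps 1–3 in which no ball accepted in Step 3 is light for $X$. Consider an accepted $(c,r)$. Let $W,W'$ be its total weights under $X,X'$, and let $w,w'$ be the weights of $x,x'$. Then $W\ge\gamma m(r)$, and for large $K_2$,
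$$|w-w'|\le2\rho/r\le2\rho\,m(r)/s\le\gamma m(r)/2.$$
So $W'\ge\gamma m(r)/2$.

The points of $X\cup X'$ with positive weight have projected diameter at most $10r$, and hence diameter at most $20r$. They are therefore all within $20r$ of $\bar x$. The two weighted means satisfy
$$W'(\bar x'-\bar x)=w'(x'-\bar x)-w(x-\bar x).$$
If $w>0$, the right side equals $w'(x'-x)+(w'-w)(x-\bar x)$ and has norm at most $41\rho$. If $w=0$, then $w'\le2\rho/r$ and the norm is at most $40\rho$. In both cases,
$$m(r)\|\bar x'-\bar x\|\le82\rho/\gamma.$$

The supports of the weights are disjoint across accepted balls, so at most two means change. The concatenation of the vectors $m(r)\bar x$ thus moves by $O(\rho)$. Since $D\ge\ln(2.5/\delta)$, Step 4 satisfies the $(\varepsilon/4,\delta/2)$ inequality on this transcript when $K_2$ is large.

By (8) and the bound on bad matrices, the excluded matrices and transcripts have probability at most $\delta/2$ under $X$. On the remaining ones, the law of the transcript under $X$ is at most $e^{3\varepsilon/4}$ times its law under $X'$. Integrating gives
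$$\mathbb P(\mathcal A(X)\in S)\le e^{\varepsilon}\,\mathbb P(\mathcal A(X')\in S)+\delta/2+\delta/2.$$

**Analysis of Accuracy:** By Lemma A.1, every $\Pi_{t_u}$ preserves all distances in $X$ within a factor $1\pm\alpha_u$, except with probability
$$n^2\sum_ue^{-c_*\sqrt{t_0t_u}/16}\le10^{-3}.$$
Assume this holds. Using data points as centers shows that $\mathrm{OPT}_k(\Pi_{t_0}X)=O(\mathrm{OPT}_k(X))$. Also $\kappa\le t_0$, so $\rho_0(t_0+\kappa)=O(\rho D)$. By Theorem C.1, with probability at least $0.999$, Step 1 gives cost $O(\mathrm{OPT}_k(X)+k(\rho D/\varepsilon)^p)$.

The hypothesis of Lemma D.1 holds in every lift, with $a_u\le5/3$. The lifts fail with total probability at most $(2n+3)\sum_ue^{-t_{u+1}}\le10^{-3}$. Since $\sum_u\alpha_u=O(1)$, we have $\prod_ua_u=O(1)$. The additive terms satisfy
$$\sum_{u<U}\frac{t_{u+1}\rho_u}{\varepsilon_u}=O\Big(\frac{\rho D}\varepsilon\Big)\sum_{u<U}\Big(\frac{t_u}D\Big)^{1/4}=O\Big(\frac{\rho D}\varepsilon\Big).$$
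So after Step 2,
$$\mathrm{cost}(\Pi_DX;\{c_j\})=O\big(\mathrm{OPT}_k(X)+k(\rho D/\varepsilon)^p\big).\tag{9}$$
As $D=O(\sqrt{dL})$, this finishes the case $D=d$.

Now let $D<d$. Assume that Step 3 is correct, and that the standard Gaussian vectors in Step 4 have norm at most $3\sqrt d$. The latter fails with probability at most $ke^{-2d}\le10^{-3}$. The noise for a ball of radius $r$ then has norm at most $s/m(r)\le r$.

Let $r_j$ be the smallest listed radius for which $(c_j,r_j)$ is heavy. It exists because the largest listed radius qualifies. By (Cover), some accepted ball has radius at most $r_j$ and center within $12r_j$ of $c_j$. That ball is not light, and its points of positive weight project to within $17r_j$ of $c_j$. If $c_j$ is the center nearest to $y_i$, the output $C$ therefore satisfies
$$\mathrm{dist}(x_i,C)\le2\big(\|y_i-c_j\|+17r_j\big)+r_j\le37\max\{\|y_i-c_j\|,r_j\}.$$

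We claim that $N(c_j,r_j)\,r_j^p\le(2s)^p$. If $r_j$ is the smallest listed radius, this follows from $r_j\le s/n$. Otherwise minimality gives $N(c_j,r_j)<m(r_j/2)$. The count is then zero if $r_j\ge2s$, and at most $(2s/r_j)^p$ if $r_j<2s$. Summing over the points gives
$$\mathrm{cost}(X;C)\le37^p\big(\mathrm{cost}(\Pi_DX;\{c_j\})+k(2s)^p\big).$$
Since $s=O(R)$, the theorem's bound follows from (9). The failure probabilities sum to less than $0.01$.

**Runtime:** Step 1 takes polynomial time because $t_0=O(\log n)$. There are $O(\log d)$ lifts. Each raises the public norm bound to at most $\mathrm{poly}(d)(\Lambda'+\Delta)$, so the logarithms in Lemma D.1 stay polynomial. For the same reason, the list in Step 3 has polynomial length. ∎

## E A Matching Lower Bound for dist-DP Clustering

We work under the assumptions of Theorem 1.2. Both constructions below use at most $k$ distinct locations, so their optimum is zero. Both fit in a ball of radius $O(kR)$, as do the intermediate datasets used in (1). In each case it suffices to prove the bound for a random dataset.

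**Proposition E.1.** *On some dataset with optimum zero, the cost is $\Omega\big(k(\rho\sqrt{dL}/\varepsilon)^p\big)$ with probability at least $1/8$.*

*Proof.* Let $b=\min\{d,\lfloor\ln(\varepsilon/\delta)\rfloor\}$. The assumptions on $\delta$ give $\ln(\varepsilon/\delta)\ge\frac12\ln(1/\delta)\ge\frac14\ln(n/\delta)$ and $\varepsilon/\delta\ge10$. Hence $L/8\le b\le L$ and $\delta/\varepsilon\le\min\{0.1,e^{-b}\}$.

Put $a=\rho\sqrt b/(200\varepsilon)$, and place sites $v_1,\dots,v_k$ on a line, $5a\sqrt d$ apart. For $j<k$, let $x_j=v_j+a\xi_j$, where the $\xi_j\in\{\pm1\}^d$ are independent and uniform. Put all other points at $v_k$.

The balls $V_j=B(v_j,2a\sqrt d)$ are disjoint. For $j<k$, if $V_j$ contains exactly one output center $c$, guess $\xi_j$ by the signs of $c-v_j$. Otherwise make a fixed guess. Let $w_j$ be the number of wrong signs.

If $V_j$ has exactly one center, then $x_j$ pays at least $(a\sqrt{w_j})^p\ge(a\sqrt d)^pw_j/d$. Each ball with no center contributes at least $(a\sqrt d)^p$ to the cost. There are at least as many balls with no center as balls with several. Therefore
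$$\mathrm{cost}(X;C)\ge\frac{(a\sqrt d)^p}{2d}\sum_{j<k}w_j.\tag{10}$$

In each $\xi_j$, fix $\lfloor d/b\rfloor$ disjoint blocks of $b$ coordinates. Resampling one block moves one point by at most $2a\sqrt b$. This takes at most $g=\lceil b/(100\varepsilon)\rceil$ steps, and $g\varepsilon\le b/100+0.1$.

The resampled dataset is independent of the original block. On that dataset, the guess has at most $b/4$ errors against the original block with probability at most $\min\{1/2,e^{-b/8}\}$, by symmetry and Hoeffding's inequality. Apply (1) to each pair of datasets and average. On the original dataset, the same event has probability at most
$$e^{b/100+0.1}\big(\min\{\tfrac12,e^{-b/8}\}+\min\{0.1,e^{-b}\}\big)\le\tfrac34.$$
Indeed, the left side is at most $0.6e^{0.2}$ for $b\le10$, and at most $2e^{0.1-0.115b}$ for $b\ge11$.

So the expected fraction of blocks with more than $b/4$ errors is at least $1/4$. This fraction is then at least $1/8$ with probability at least $1/7$. In that event $\sum_jw_j\ge(k-1)d/64$, and (10) finishes the proof. ∎

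The doubly logarithmic term is the price of identifying the scale at which a small cluster separates from a large one.

**Proposition E.2.** *Let $p=1$, and let $\varepsilon$ be below a sufficiently small constant. On some dataset with optimum zero, the cost is $\Omega\big(\frac{k\rho}\varepsilon\log\log\frac1\varepsilon\big)$ with probability at least $0.9$.*

*Proof.* Put
$$q=\lfloor\log_4(1/\varepsilon)\rfloor,\qquad M=4^q,\qquad h=\lfloor\tfrac12\ln q\rfloor,\qquad E=hM\rho,\qquad k'=\lfloor k/2\rfloor.$$
Then $1/(4\varepsilon)<M\le1/\varepsilon$. Place sites $v_1,\dots,v_{k'}$ on a line with unit direction $u$, at spacing $10E$. Put $M$ points at each site, and put any remaining points at $v_1$. This is possible because $n\ge k/\varepsilon$.

For $1\le\ell\le q$, let $r_\ell=4^\ell h\rho$ and $I_{j,\ell}=B(v_j+r_\ell u,\,r_\ell/2)$. All these balls are disjoint. Choose independent uniform $\ell_j\in\{1,\dots,q\}$. Form $X$ by moving $M/4^{\ell_j}$ points from $v_j$ to the center of $I_{j,\ell_j}$, for each $j$. If $C$ misses $I_{j,\ell_j}$, those points pay at least $E/2$ in total.

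Let $G_j$ be the event that $C$ meets $I_{j,\ell_j}$ and meets at most $20$ of the balls $I_{j,1},\dots,I_{j,q}$. Undoing the movement at site $j$ takes $hM$ steps and gives a dataset independent of $\ell_j$. On that dataset, $G_j$ has probability at most $20/q$. We have $e^{\varepsilon hM}\le\sqrt q$ and $\delta/\varepsilon\le\varepsilon\le1/q$. So by (1), on $X$,
$$\mathbb P(G_j)\le21/\sqrt q\le1/100.$$

By Markov's inequality, with probability at least $0.9$, at most $k'/4$ of the events $G_j$ occur. At most $k/20\le3k'/20$ sites have more than $20$ of their balls met. So $C$ misses $I_{j,\ell_j}$ for at least $0.6k'$ sites. The cost is then at least $0.3k'E=\Omega\big(\frac{k\rho}\varepsilon\log\log\frac1\varepsilon\big)$. ∎

For $p=2$, Proposition E.1 is Theorem 1.2. It also suffices for $p=1$ when $\varepsilon$ exceeds the constant in Proposition E.2, since then $\kappa=O(1)=O(\sqrt{dL})$. In the remaining case, the larger of the two bounds is $\Omega(kR)$. This proves Theorem 1.2. ∎
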